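# Tight Bounds on Reducing the Largest Bellman Residual First with Arbitrary Function Approximators

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a function approximator can represent $N$ value functions for a Markov decision problem with discount factor $\gamma$, and that training is guided by a search that reports the state where the current Bellman residual is largest in magnitude. This paper determines how many such reports are needed to make the residual small at every state. If the optimal value function is representable, the answer is $\Theta((1-\gamma)^{-2}\log N)$. This many reports suffice to find it exactly, whatever the numbers of states and actions, and a deterministic procedure can need this many just to reduce the residual by a constant factor. If the best representable function has residual $\varepsilon$ in the maximum norm, the same number of reports yields residual $2\varepsilon/(1-\gamma)$ and a greedy policy within $4\varepsilon/(1-\gamma)^2$ of optimal at every state. For $\gamma\ge 1/2$, improving either guarantee by more than a constant factor takes on the order of $N$ reports. Corresponding upper bounds are obtained for state-action value functions updated from single sampled transitions, including a simple incremental rule for linear approximators.

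## 1 Introduction

Williams and Baird (1993) showed that a value function with a small Bellman residual at every state has a nearly optimal greedy policy. They then asked how a function approximator could be trained to meet this requirement. They suggested always locating the largest component of the residual and reducing it first, and they left open whether such a method could work from sampled transitions. This paper determines what the suggestion can achieve.

There are reasons to expect little from it. The maximum norm of the residual is not convex, a correction at one state can spoil the values at all others, and a backup generally leaves the class of representable functions. Indeed, a procedure that tries one representable function at a time may have to try almost all of them. We show that a procedure that tries *averages* of representable functions needs only logarithmically many steps, for every approximator and every Markov decision problem (Theorem 3.1). We also show that both the number of steps and the accuracy attained are optimal up to constant factors (Theorems 3.2 and 3.3).

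Largest-first updating is the idea behind prioritized sweeping (Moore & Atkeson, 1993; Peng & Williams, 1993) and prioritized replay (Schaul et al., 2016). Li and Littman (2008) proved its convergence for lookup tables. The closest earlier method with approximation is constraint generation for approximate linear programs (Schuurmans & Patrascu, 2001), which searches for the largest positive residual. That method needs a linear approximator, and its standard guarantee concerns a weighted average of the value error (de Farias & Van Roy, 2003). Exact minimization of the maximum norm residual over a linear class is NP-hard (Petrik & Zilberstein, 2011).

When no search is available, representability of the optimal values is not enough: exponentially many simulator calls can be necessary even in the linear case (Weisz, Amortila, & Szepesvári, 2021). Positive results therefore add assumptions. Examples are approximate closure under backups (Munos & Szepesvári, 2008), a small set of states whose features generate all others (Shariff & Szepesvári, 2020), and a sampling distribution that covers all policies (Xi & Xie, 2026). Our results show that the search can replace all such assumptions. To our knowledge, the number of searches needed for a general approximator has not been bounded before.

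We treat state value functions with full backups first, since the matching bounds are obtained there. We then turn to state-action value functions and sample backups.

## 2 Markov Decision Problem and Prioritized Backups

Let $X$ and $A$ be finite sets of states and actions, $p^a_{xy}$ the transition probabilities, $R(x,a)$ the expected rewards, and $\gamma\in(0,1)$ the discount factor. We write
$$H=\frac1{1-\gamma}.$$
The discounted return of a stationary policy $\pi:X\to A$ is $V^\pi$, and the optimal return is $V^*$. The backup operator is
$$BV(x)=\max_{a\in A}\Big[R(x,a)+\gamma\sum_y p^a_{xy}V(y)\Big],$$
and an action attaining the maximum is *greedy* for $V$ at $x$. The unique fixed point of $B$ is $V^*$. Directly from the definition, $B(V+c)=BV+\gamma c$ for a constant $c$, and $BV'-BV\le\gamma\max(V'-V)$.

The *Bellman residual* of $V$ is $\delta_V=BV-V$. Its maximum norm $\|\delta_V\|$ is the *Bellman error*. Theorem 3.2 of Williams and Baird (1993) states that any greedy policy $\pi$ for $V$ satisfies
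$$\|V^*-V^\pi\|\le 2\gamma H\,\|\delta_V\|. \tag{1}$$

An approximator is a set $F$ of at most $N$ functions on $X$. We make no assumption about it, and we put
$$\varepsilon_F=\min_{f\in F}\|\delta_f\|.$$

A *procedure* knows $X$, $A$, $\gamma$ and $F$. It learns about the problem only through *prioritized backups*, which we also refer to as *calls*. In each call it presents a function $V$ and receives a state $x$ maximizing $|\delta_V(x)|$, together with the rewards and transition probabilities at $x$. Ties are broken by a fixed ordering of the states. We count calls, and not the computation between them.

## 3 Results For State Value Functions

We first derive the upper bound from three lemmas and then show that it is tight.

### 3.1 Span of the Residual

Let $\operatorname{sp}(u)=\max u-\min u$, and put $\sigma(V)=\operatorname{sp}(\delta_V)$. Adding $c$ to $V$ lowers every residual by $c/H$ and leaves the greedy policies unchanged. Hence $\sigma(V)/2$ is the smallest Bellman error among the translates of $V$, and $\sigma(V)\le2\|\delta_V\|$. The following estimate is of a kind that goes back to MacQueen (1966).

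**Lemma 3.1** *For any value functions $V$ and $f$, the difference $u=f-V$ satisfies*
$$(1-\gamma)\max u\le\max\delta_V-\min\delta_f
\qquad\text{and}\qquad
\operatorname{sp}(u)\le H\,[\sigma(V)+\sigma(f)].$$

**Proof.** We have
$$u=\delta_V-\delta_f+(Bf-BV)\le\delta_V-\delta_f+\gamma\max u. \tag{2}$$
Maximizing over states gives the first inequality. Exchanging $V$ and $f$ and adding the two results gives the second. □

### 3.2 A Linear Inequality From Two States

Given $V$, let $x_+$ and $x_-$ be states at which $\delta_V$ is within $\xi\ge0$ of its maximum and its minimum, respectively. Let $a$ be greedy for $V$ at $x_+$. Define the linear functional
$$\lambda(u)=u(x_+)-\gamma\sum_y p^a_{x_+y}u(y)-(1-\gamma)\,u(x_-). \tag{3}$$
This is one value of $u$ minus an average of values of $u$, so $|\lambda(u)|\le\operatorname{sp}(u)$.

Although $\sigma$ is not convex, this functional separates $V$ from every function with a substantially smaller residual.

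**Lemma 3.2** *For every value function $f$,*
$$\lambda(f-V)\ge(1-\gamma)\,\sigma(V)-\sigma(f)-2\xi .$$

**Proof.** Put $u=f-V$. The action $a$ attains the maximum in $BV(x_+)$ and is available in $Bf(x_+)$, so
$$Bf(x_+)-BV(x_+)\ge\gamma\sum_y p^a_{x_+y}u(y).$$
The equality in (2) then gives
$$u(x_+)-\gamma\sum_y p^a_{x_+y}u(y)\ \ge\ \max\delta_V-\xi-\max\delta_f .$$
At $x_-$, the inequality in (2) and Lemma 3.1 give
$$\begin{aligned}
(1-\gamma)u(x_-)&\le(1-\gamma)(\min\delta_V+\xi-\min\delta_f)+\gamma(\max\delta_V-\min\delta_f)\\
&\le(1-\gamma)\min\delta_V+\gamma\max\delta_V-\min\delta_f+\xi .
\end{aligned}$$
Subtracting the second estimate from the first proves the claim. □

### 3.3 Balanced Averages

We will keep weights on $F$ and present a central function, as in learning from counterexamples (Angluin, 1988; Littlestone, 1988) and the multiplicative weights method (Arora, Hazan, & Kale, 2012). The analysis of the weighted mean depends on the range of the values and on the accuracy sought. We remove this dependence by balancing unit vectors, as in Weiszfeld's (1937) condition for the geometric median. Chen, Li, and Yannakakis (2024) also use Brouwer's theorem to choose queries for a contraction, with a different balance condition.

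Fix a state $x_0$. On the functions that vanish at $x_0$, the span is a norm.

**Lemma 3.3** *Let the members of $F$ vanish at $x_0$, and let $w$ be a probability distribution on $F$. There are a function $V$ in the convex hull of $F$ and functions $u_f$, $f\in F$, such that*
$$\operatorname{sp}(u_f)\le1,\qquad f-V=\operatorname{sp}(f-V)\,u_f,\qquad\sum_f w(f)\,u_f=0 .$$

**Proof.** For $\tau>0$, put $c_f(V)=w(f)/(\operatorname{sp}(f-V)+\tau)$. The map
$$V\mapsto\frac{\sum_f c_f(V)f}{\sum_f c_f(V)}$$
sends the convex hull of $F$ continuously into itself, so it has a fixed point $V_\tau$. The functions $u_f^\tau=(f-V_\tau)/(\operatorname{sp}(f-V_\tau)+\tau)$ vanish at $x_0$, have span at most 1, and satisfy $\sum_f w(f)u^\tau_f=0$. By compactness, $V_\tau$ and all the $u^\tau_f$ converge along some sequence $\tau\to0$. The limits have the stated properties. □

### 3.4 Derivation of the Upper Bound

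Translate each member of $F$ so that it vanishes at $x_0$, which does not change $\sigma$. Start with uniform weights and repeat the following *round*.

1. Choose $V$ and the $u_f$ as in Lemma 3.3.
2. Find states $x_+$ and $x_-$ that maximize and minimize $\delta_V$, and form $\lambda$ by (3).
3. Replace each weight $w(f)$ by $w(f)\,[1+\lambda(u_f)]$.

Step 2 takes two calls. Presenting $V$ returns a state $x$ at one extreme of $\delta_V$, and its data determine $\delta_V(x)$. The function $V+H\delta_V(x)$ has residual $\delta_V-\delta_V(x)$, so presenting it returns a state at the other extreme.

At the end, take the round with the smallest $\sigma(V)=\delta_V(x_+)-\delta_V(x_-)$ and output
$$\hat V=V+\tfrac H2\,[\delta_V(x_+)+\delta_V(x_-)].$$
Its Bellman error is $\sigma(V)/2$. The procedure does not need to know $\varepsilon_F$.

**Theorem 3.1** *For any Markov decision problem and any $F$, the procedure, run for $\lfloor3H^2\log_2N\rfloor+1$ rounds, makes at most $6H^2\log_2N+2$ calls and outputs a function $\hat V$ with*
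$$\|\delta_{\hat V}\|\le2H\varepsilon_F .$$
*Any greedy policy $\pi$ for $\hat V$ satisfies $\|V^*-V^\pi\|\le4\gamma H^2\varepsilon_F$. In particular, if $V^*\in F$, then $\hat V=V^*$.*

**Proof.** The weights stay nonnegative because $|\lambda(u_f)|\le1$. Their sum stays equal to 1 because $\sum_f w(f)\lambda(u_f)=\lambda(0)=0$.

Let $f^*$ minimize $\sigma$ over $F$, so that $\sigma(f^*)\le2\varepsilon_F$. Call a round *bad* if $\sigma(V)>2H\sigma(f^*)$. In a bad round $f^*-V$ is not constant, and Lemmas 3.1 and 3.2 give
$$\lambda(u_{f^*})=\frac{\lambda(f^*-V)}{\operatorname{sp}(f^*-V)}\ \ge\ \frac{\sigma(V)/(2H)}{\tfrac32H\sigma(V)}=\frac1{3H^2}. \tag{4}$$
Since $1+m\ge2^m$ for $0\le m\le1$, a bad round multiplies $w(f^*)$ by at least $2^{1/(3H^2)}$. This weight starts at $1/N$ or more and never exceeds 1. So if the first $T$ rounds are all bad, then $T\le3H^2\log_2N$.

Some round is therefore not bad, and $\|\delta_{\hat V}\|\le H\sigma(f^*)\le2H\varepsilon_F$. The bound on the policy follows from (1). □

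The theorem applies to any approximator that is Lipschitz in its parameters, such as a neural network with bounded weights and inputs.

**Corollary 3.1** *Let the functions $f_\theta$, $\theta\in[0,1]^d$, satisfy $\|f_\theta-f_{\theta'}\|\le L\|\theta-\theta'\|_\infty$, and let $\varepsilon$ be their smallest Bellman error. For any $\eta>0$, at most $6H^2d\log_2\lceil L/\eta\rceil+2$ calls yield a function with Bellman error at most $2H(\varepsilon+\eta)$.*

**Proof.** A grid of $\lceil L/\eta\rceil^d$ parameter vectors approximates every $f_\theta$ to within $\eta/2$, and such a change alters the Bellman error by at most $\eta$. Apply Theorem 3.1 to the grid. □

### 3.5 Tightness of the Bound

The examples share one device. States are grouped into *sites*, apart from at most one state whose data are fixed. Each site has two *ordinary forms*, each specifying the rewards and transitions of its states. In the final problem, some sites have a *special* form instead.

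An adversary answers the calls and keeps a set of *declared* sites, whose ordinary forms it has fixed. When $V$ is presented, the following residuals are *admissible*:

- the residual at any state whose data have been fixed;
- the residual that a state of an undeclared site would have under either ordinary form.

The adversary takes the admissible residual of largest magnitude, breaking ties by the ordering of states. It declares the corresponding form if necessary and returns that state. Each call thus declares at most one site.

At the end, the special sites are chosen among the undeclared ones, and the other undeclared sites receive any ordinary form. Every residual outside the special sites was admissible at every call. To verify that the answers were correct, we therefore need only examine the special sites.

#### The number of calls

Assume $H\ge20$, and let $j$ be a positive integer. Put
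$$M=\lfloor H^2/14\rfloor,\qquad k=\lceil2H\rceil\, j,\qquad n=kM,\qquad\rho=\frac{\gamma\,(kH/4-1)}{n}.$$
Then $M\ge28$, $M\ge H^2/14.6$, and $3/H\le\rho\le4/H$. There are $n$ states, each a site by itself, and $n$ actions. The forms are as follows.

| Form | Reward | Next state | Optimal value |
|---|---|---|---|
| averaging (ordinary) | $\rho$ | uniform on $X$ | $0$ |
| choosing (ordinary) | $-\gamma$ | any state, selected by the action | $0$ |
| pit (special) | $-1/4$ | itself | $-H/4$ |
| peak (special) | $1/H$ | itself | $1$ |

A *configuration* consists of $k$ pits and one peak. Given a configuration, the last column satisfies the Bellman equation whichever ordinary forms the other states have. Thus $V^*$ depends only on the configuration.

The next lemma says that the averaging states hide the peak and the choosing states hide the pits, whatever function is presented.

**Lemma 3.4** *Suppose at most $n/(2H)$ states are declared, and let $x$ be undeclared. For every $V$, some admissible residual is greater than $(1-V(x))/H$, and some admissible residual is less than $-\frac14-V(x)/H$.*

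**Proof.** Translating $V$ shifts all these quantities equally, so assume $V(x)=0$. Let $\bar v$ be the mean of $V$ and let $\hat v\ge0$ be its maximum.

Suppose all admissible residuals are at most $1/H$. Any state $z$ not declared choosing then satisfies
$$V(z)\ge\rho+\gamma\bar v-1/H\ge\gamma\bar v+2/H.$$
A state declared choosing satisfies $V(z)\ge-\gamma+\gamma\hat v-1/H\ge\gamma\bar v-1$. Averaging over all states gives
$$(1-\gamma)\bar v\ \ge\ \frac{39}{40}\cdot\frac2H-\frac1{2H}>0 .$$
Hence $V(x)\ge\gamma\bar v+2/H>0$, a contradiction.

Suppose next that all admissible residuals are at least $-1/4$. Any state $z$ not declared averaging then satisfies
$$V(z)\le\gamma\hat v-\gamma+\tfrac14\le\hat v-0.7.$$
It follows that $\bar v\le\hat v-0.68$ and that $\hat v$ is attained at a state declared averaging. The residual there is
$$\rho+\gamma\bar v-\hat v\le0.2-0.68\gamma<-\tfrac14,$$
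again a contradiction. □

**Theorem 3.2** *Let $H\ge20$ and $N\ge H^6$. There is a class $F$ of at most $N$ functions with the following property. For every deterministic procedure there is a problem with rewards in $[-1,1]$ and $V^*\in F$ on which each of the first*
$$\left\lfloor\frac{H^2\log_2N}{110}\right\rfloor$$
*functions presented has Bellman error greater than $1/8$.*

**Proof.** Take $j=\lfloor\frac16\log_2N\rfloor$ and $q=jM$. Since $j\ge4$, we have $j\ge\frac2{15}\log_2N$, and hence $q\ge H^2\log_2N/110$. Also $q\le n/(2H)$.

We first find $N$ configurations such that every set of $q$ states is avoided by one of them. A uniformly random configuration avoids a given set of $q$ states with probability
$$\prod_{i=0}^{q-1}\Big(1-\frac{k+1}{n-i}\Big)\ \ge\ \Big(1-\frac{1.06}{M}\Big)^{jM}\ \ge\ 4^{-j}.$$
Moreover $n\le H^32^j$, so $n4^j\le H^38^j\le N$. Draw $N$ configurations independently. The probability that some set of $q$ states meets all of them is at most $2^n\exp(-N4^{-j})\le(2/e)^n<1$. The required configurations therefore exist. Let $F$ consist of their optimal value functions.

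Run the adversary for $q$ calls, and then choose one of these configurations that avoids the declared states. The residual of a peak at $x$ is $(1-V(x))/H$, and that of a pit is $-\frac14-V(x)/H$. By Lemma 3.4, at every call both numbers lay strictly between two admissible residuals. So every answer was correct.

These two admissible residuals differed by more than $1/4$, so the residual returned had magnitude greater than $1/8$. □

The zero function has Bellman error at most 1 on these problems. In the worst case, reducing the error by a factor of eight therefore costs as much, up to a constant, as finding $V^*$ exactly.

#### The accuracy attained

**Theorem 3.3** *Let $N\ge2$ and $\eta>0$. There is a class $F$ of $N$ functions such that, for every deterministic procedure making at most $N-2$ calls, there is a problem with $\varepsilon_F\le\eta$ on which the following holds. If the procedure outputs a policy $\pi$, then*
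$$\|V^*-V^\pi\|\ge\gamma^3H^2\eta/3.$$
*If it outputs a value function $V$, then $\|\delta_V\|\ge\gamma^2H\eta/6$.*

**Proof.** There is a fixed state $h$, and there are $N$ sites, the $i$th having states $a_i,b_i,c_i,d_i$. Action $i$ at $h$ earns $-\gamma^3H\eta$ and leads to $a_i$. Actions have no effect elsewhere. The states $a_i$ and $b_i$ earn nothing, and $c_i$ and $d_i$ lead to each other. The forms are as follows.

| Form | $a_i$ leads to | $b_i$ leads to | Reward at $c_i$ | Reward at $d_i$ |
|---|---|---|---|---|
| first ordinary | $b_i$ | $h$ | $\eta$ | $-\eta$ |
| second ordinary | $h$ | $c_i$ | $-\eta$ | $\eta$ |
| special | $b_i$ | $c_i$ | $\eta$ | $\eta$ |

Let $f_s$ take the values $\gamma^2H\eta,\ \gamma H\eta,\ H\eta,\ H\eta$ at $a_s,b_s,c_s,d_s$, and the value 0 elsewhere. Put $F=\{f_1,\dots,f_N\}$. If $s$ is the only special site, the residual of $f_s$ is $\pm\eta$ at the states $c_i,d_i$ with $i\ne s$, and is 0 elsewhere. Thus $\varepsilon_F\le\eta$.

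Each state of the special form has the same data as in one of the ordinary forms. Its residual is therefore always admissible, and the adversary's answers are correct.

After $N-2$ calls, at least two sites are undeclared. Choose $s$ among them with $s\ne\pi(h)$. Action $s$ has return 0 from $h$, whereas $\pi$ pays $\gamma^3H\eta$ every two or three steps and earns nothing else. Hence
$$V^*(h)-V^\pi(h)\ge\frac{\gamma^3H\eta}{1-\gamma^3}\ge\frac{\gamma^3H^2\eta}3 .$$

If the output is a value function, its greedy actions at $h$ do not depend on $s$. Choose $s$ different from one such action and apply (1). □

#### Randomized procedures

Randomization changes these conclusions very little.

**Proposition 3.1**
*(a) For a randomized procedure making $q$ calls, the conclusion of Theorem 3.3 holds on some problem with probability at least $1-(2q+1)/N$.*

*(b) For $H\ge20$ and $N\ge H^6$, there is a class $F$ of at most $N$ functions for which every randomized procedure, on some problem with rewards in $[-1,1]$ and $V^*\in F$, needs $\Omega(H^2\log N/\log H)$ calls in expectation to present a function with Bellman error at most $1/8$.*

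**Proof.** Draw the ordinary forms by independent fair coins. To answer a call, take the admissible residual of largest magnitude. If its site is undeclared, declare the form drawn for that site and repeat. Otherwise return its state. Each declaration of an ordinary form ends the call with probability at least $1/2$. The expected number of such declarations is thus at most twice the expected number of calls.

For (a), run this process and then choose $s$ uniformly at random. With probability at least $1-(2q+1)/N$, the site $s$ is neither declared nor selected by the output. In that event the run is also the run on the problem with $s$ special. Averaging yields a fixed problem.

For (b), take $J=\lfloor\log N/(5\log H)\rfloor$ disjoint copies of the $n$-state example with $j=1$, with transitions staying inside each copy. Divide each copy into $M$ blocks of $k$ states. Independently in each copy, make a uniformly random block the pits and a uniformly random other state the peak. There are at most $(Mn)^J\le H^{5J}\le N$ possible optimal value functions, and they form $F$.

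Answer calls as above, but *open* a copy, fixing all its data, once a state about to be declared in it proves special or once it has $\lfloor M/4\rfloor$ declared states. By Lemma 3.4 the answers are correct, and the Bellman error exceeds $1/8$ in every call that leaves some copy unopened.

A given state is special with probability $(k+1)/n\le1.03/M$. Conditioned on at most $M/4$ other states of its copy being ordinary, this probability is below $2/M$. So if all copies are eventually opened, each receives $\lfloor M/4\rfloor$ ordinary declarations with probability at least $1/2$. The expected number of calls is therefore at least $J\lfloor M/4\rfloor/4$, and averaging again yields a fixed problem. □

### 3.6 The Need for Averaging and for an Accurate Search

Theorem 3.1 uses averages of representable functions, and it assumes that the largest residual is actually found. The first feature cannot be dropped. The second can be relaxed only by a relative error of order $1-\gamma$.

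**Proposition 3.2** *There is a class $F$ of $N$ functions such that any deterministic procedure presenting only translates of members of $F$ has, on some problem with $V^*\in F$, Bellman error at least 1 in each of its first $N-1$ calls.*

**Proof.** Take one action, an absorbing state with reward 0, and states $i^+,i^-$ for $1\le i\le N$. Let $f_i$ equal $\pm1$ at $i^\pm$ and 0 elsewhere. In problem $s$, the states $s^\pm$ are absorbing with rewards $\pm1/H$. All other states earn nothing and lead to the zero-reward absorbing state. Then $V^*=f_s$.

For $i\ne s$, the residual of $f_i$ is $\mp1$ at $i^\pm$ and has magnitude at most $1/H$ elsewhere. Presenting a translate of $f_i$ therefore returns $i^+$ or $i^-$, with a residual of magnitude at least 1. The answer is the same for all $s\ne i$. Choose $s$ to be an index not tried in the first $N-1$ calls. □

Call a search *$\zeta$-accurate* if it may return any state $x$ with $\|\delta_V\|\le(1+\zeta)|\delta_V(x)|$.

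**Proposition 3.3** *If $\zeta\le1/(24H)$, some procedure presents a function with Bellman error at most $4H\varepsilon_F$ within $24H^2\log_2N+4$ calls. If $\zeta\ge4/(\gamma H)$, there is a class $F$ of $N$ functions for which every deterministic procedure can be made to have Bellman error at least $\gamma/4$ in each of its first $N-1$ calls, although $V^*\in F$.*

**Proof.** For the first claim, use four calls per round. The first presents $V$ and returns some state $x$. The second presents $V'=V+H\delta_V(x)$. Its residual vanishes at $x$, so $\|\delta_{V'}\|\le\sigma(V)$, and the answer gives a number $t$ with $t\le\|\delta_{V'}\|\le2t$.

The last two calls present $V'\mp2Ht$. Their residuals have constant sign and norm at most $3\sigma(V)$, so they return states $x_\pm$ with $\xi\le3\zeta\sigma(V)\le\sigma(V)/(8H)$. The right side of (4) becomes $1/(6H^2)$. Hence one of the first $\lfloor6H^2\log_2N\rfloor+1$ rounds is not bad, and in that round $\|\delta_{V'}\|\le4H\varepsilon_F$.

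For the second claim, take a fixed absorbing state $o$ with reward 0 and single-state sites $1,\dots,N$. One ordinary form earns 0 and leads to $o$. The other earns $-\gamma$ and leads to any chosen site. The single special site is absorbing with reward $1/H$. Then $V^*$ is the indicator function of that site, and $F$ consists of these indicators.

Let $t$ be the largest magnitude of an admissible residual, and let $x$ be undeclared. We claim that $t\ge\gamma/4$. It suffices to show that two admissible residuals differ by at least $\gamma/2$, and for this we may assume $V(o)=0$. Let $\hat v$ be the maximum of $V$ over the sites. If $\hat v\le1/2$, the two admissible residuals at $x$ differ by $\gamma(1-\hat v)\ge\gamma/2$. Otherwise a site attaining $\hat v$ has residual at most $-\gamma/2$ under either form, while the residual at $o$ is 0.

For any $V$, the identity
$$-V(x)/H=\gamma\,\delta_V(o)+(1-\gamma)\,[\gamma V(o)-V(x)]$$
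expresses $-V(x)/H$ as an average of two admissible residuals. If $x$ is special, its residual $(1-V(x))/H$ therefore has magnitude at most $t+1/H\le(1+\zeta)t$. So the adversary's answers are $\zeta$-accurate for $N-1$ calls. □

## 4 Results For State-Action Value Functions

The functional (3) is linear in the transition probabilities, so one sampled successor estimates it without bias. We use this fact for state-action value functions, whose greedy actions can be found without a model.

### 4.1 Definitions and Preliminary Observations

For a function $Q$ on $X\times A$, let
$$BQ(x,a)=R(x,a)+\gamma\sum_y p^a_{xy}\max_bQ(y,b).$$
Define $\delta_Q$, $\sigma(Q)$ and $\varepsilon_F$ as before, with pairs in place of states. A policy $\pi$ is greedy for $Q$ if $\pi(y)$ maximizes $Q(y,\cdot)$ for every $y$. Theorem 4.1 of Williams and Baird (1993) states that such a policy satisfies $\|V^*-V^\pi\|\le2H\|\delta_Q\|$. Applied to the best translate of $Q$, it gives
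$$\|V^*-V^\pi\|\le H\sigma(Q). \tag{5}$$

Let $z_+$ and $z_-$ be pairs at which $\delta_Q$ is within $\xi$ of its maximum and its minimum. Let $y$ be a freshly sampled successor of $z_+$, let $\pi$ be greedy for $Q$, and define
$$\hat\lambda(u)=u(z_+)-\gamma\,u(y,\pi(y))-(1-\gamma)\,u(z_-).$$

**Lemma 4.1** *We have $|\hat\lambda(u)|\le\operatorname{sp}(u)$. For every function $f$ on $X\times A$,*
$$E\{\hat\lambda(f-Q)\}\ge(1-\gamma)\sigma(Q)-\sigma(f)-2\xi
\qquad\text{and}\qquad
\operatorname{sp}(f-Q)\le H\,[\sigma(Q)+\sigma(f)].$$

**Proof.** The first claim holds because $\hat\lambda(u)$ is a value of $u$ minus an average of values of $u$. With $u=f-Q$, every pair $(x,a)$ satisfies
$$\gamma\sum_y p^a_{xy}\,u(y,\pi(y))\ \le\ Bf(x,a)-BQ(x,a)\ \le\ \gamma\max u .$$
These are the only properties of $B$ used in Lemmas 3.1 and 3.2, so their proofs apply unchanged. □

### 4.2 Derivation of Bounds for Sample Backups

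A *prioritized sample backup* returns a pair $z$ maximizing $|\delta_Q|$, the number $\delta_Q(z)$, and one random successor of $z$. It reveals no transition probabilities. Run the procedure of Section 3.4 on pairs, with step 3 replaced by
$$w(f)\leftarrow w(f)\,\Big[1+\frac{\hat\lambda(u_f)}{12H^2}\Big].$$

**Theorem 4.1** *Let $0<p<1$. After $\lceil72H^4\ln(N/p)\rceil$ rounds of two calls each, with probability at least $1-p$ the output $\hat Q$ and its greedy policies $\pi$ satisfy*
$$\|\delta_{\hat Q}\|\le2H\varepsilon_F\qquad\text{and}\qquad\|V^*-V^\pi\|\le4H^2\varepsilon_F .$$

**Proof.** The weights remain positive and sum to 1 for every outcome of the sampling. Define $f^*$ and bad rounds as in Theorem 3.1. Put $m=1/(3H^2)$ and $Y=\hat\lambda(u_{f^*})$. Whether a round is bad is determined before its successor is drawn. In a bad round, Lemma 4.1 gives $|Y|\le1$ and, as in (4), $E\{Y\}\ge m$.

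Since $1/(1+v)\le1-v+2v^2$ for $|v|\le1/2$, in a bad round we have
$$E\Big\{\frac1{1+mY/4}\Big\}\le1-\frac{m^2}4+\frac{m^2}8=1-\frac{m^2}8 .$$
Let $I_T$ indicate that the first $T$ rounds are all bad, and let $w_T$ denote the weights after them. By induction on $T$,
$$\Pr\{I_T=1\}\le E\Big\{\frac{I_T}{w_T(f^*)}\Big\}\le N\Big(1-\frac{m^2}8\Big)^T.$$
For the stated number of rounds this is at most $p$. When some round is not bad, the two conclusions follow as in Theorem 3.1, using (5). □

For a linear approximator, no weights on $F$ are needed. Let $Q_\theta(z)=\theta\cdot\phi(z)$, where the feature vectors have Euclidean length at most 1. Starting from $\theta_1=0$, find $z_+$ and $z_-$ for $Q_{\theta_t}$ to within $\xi$, sample one successor $y$ of $z_+$, and set
$$\theta_{t+1}=\theta_t+\alpha\,\big[\phi(z_+)-\gamma\,\phi(y,\pi_t(y))-(1-\gamma)\,\phi(z_-)\big], \tag{6}$$
where $\pi_t$ is greedy for $Q_{\theta_t}$.

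**Theorem 4.2** *Let $\varepsilon$ be the smallest Bellman error of $Q_\theta$ over $\|\theta\|_2\le W$. Run (6) for $T$ steps with $\alpha=W/(2\sqrt T)$, and draw $t$ uniformly from $1,\dots,T$. Then*
$$E\{\sigma(Q_{\theta_t})\}\le2H\Big(\varepsilon+\xi+\frac W{\sqrt T}\Big)
\qquad\text{and}\qquad
E\{\|V^*-V^{\pi_t}\|\}\le2H^2\Big(\varepsilon+\xi+\frac W{\sqrt T}\Big).$$

**Proof.** We use the standard argument for online gradient descent (Zinkevich, 2003). Let $\theta^*$ attain $\varepsilon$, and let $g_t$ be the bracket in (6). Then $\|g_t\|_2\le2$ and $g_t\cdot(\theta^*-\theta_t)=\hat\lambda(Q_{\theta^*}-Q_{\theta_t})$. By Lemma 4.1,
$$E\|\theta_{t+1}-\theta^*\|_2^2\le E\|\theta_t-\theta^*\|_2^2-2\alpha\Big[\frac{E\{\sigma(Q_{\theta_t})\}}H-2\varepsilon-2\xi\Big]+4\alpha^2 .$$
Summing over $t$ gives
$$\frac1{HT}\sum_{t=1}^TE\{\sigma(Q_{\theta_t})\}\le2\varepsilon+2\xi+\frac{W^2}{2\alpha T}+2\alpha .$$
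Substituting the value of $\alpha$ proves the first bound, and (5) gives the second. □

## 5 Discussion

The bound of Williams and Baird makes a small maximum norm residual a certificate of good control. The results above show that the ability to check this certificate, and to see where it fails most, is enough to produce one. The procedure sees the model at only $O(H^2\log N)$ states, yet its guarantee holds at all of them. The search is essential. If one of $N$ absorbing states is rewarded, a procedure that selects its own states may have to examine $N-1$ of them.

Williams and Baird also observed that their bound improves by a factor of $H$ on the one obtained through the distance to $V^*$ (Singh & Yee, 1994). Theorem 3.3 shows that this factor returns when the value function has to be found. A member of $F$ with Bellman error $\varepsilon$ has a greedy policy with loss $O(H\varepsilon)$, but with $o(N)$ prioritized backups the best loss that can be guaranteed is of order $H^2\varepsilon$.

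The maximization over actions accounts for this factor, and also for one factor of $H$ in the number of calls. With a single action and transition matrix $P$, the difference $u=f-V$ satisfies $u-\gamma Pu=\delta_V-\delta_f$. Half the difference between the values of $u-\gamma Pu$ at $x_+$ and $x_-$ can then replace (3). It is at least $(\sigma(V)-\sigma(f))/2$, and the proof of Theorem 3.1 gives Bellman error $2\varepsilon_F$ in $O(H\log N)$ calls.

Rule (6) treats the two extremes of the residual differently. At the maximum it moves both sides of the Bellman equation, as a residual gradient method does (Baird, 1995). At the minimum it moves only the current value, as a temporal difference method does, and by a step smaller by the factor $1-\gamma$. The step is not multiplied by a sampled residual, so no second independent successor is needed.

Several limitations remain. We count searches and do not say how to perform them. They can be done efficiently in some structured problems, such as factored problems of small width (Guestrin et al., 2003), but in general they are expensive. In Section 4 it is the updates that use samples, while the search is still assumed. The procedure for a general class keeps $N$ weights and solves a fixed point problem, so only the linear rule (6) is shown to be computationally efficient. The examples of Section 3.5 use many actions, and the best bounds for two actions are open. So are the factor $\log H$ between the randomized lower bound and the upper bound, and the question of whether the power $H^4$ in Theorem 4.1 can be reduced.
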